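\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\ti}{\mathrm{ti}}
\newcommand{\tv}{\mathrm{tv}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Sparse Carleman-Fourier linearization]{Sparse Carleman-Fourier linearization of quasi-periodic systems: the exact exponent on every finite time range}
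\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the exponent of the number of Fourier modes that a linear system with linear output needs in order to follow a real dynamical system with a quasi-periodic vector field. We consider fields with $L$ fundamental frequencies of length at most one, whose Fourier coefficients obey a prescribed exponentially decaying bound in the Euclidean norm. For every time range $[0,T]$ we find a finite number $\gamma(T)$ with two properties. If $\gamma>\gamma(T)$, then $O(L\ln(2L)\,\eps^{-\gamma})$ modes give accuracy $\eps$ for all initial states, uniformly in the dimension. If $\gamma<\gamma(T)$, then no bound $O(L^c\eps^{-\gamma})$ holds, even for scalar equations. The exponent equals $2$ up to a critical time. Afterwards it is given by a minimal blow-up time, with explicit formulas for band-limited fields, both time-invariant and time-varying. For Kuramoto networks in which the natural frequency plus the total coupling of each oscillator is at most $K$ in absolute value, the corresponding exponent is $e^{2KT}$ up to a factor $O(KT)$ when $KT$ is large.
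\end{abstract}

\maketitle

\section{Introduction}

Carleman linearization replaces a nonlinear dynamical system by an infinite linear system for the monomials of the state. Its finite sections are used in control, reachability analysis and quantum algorithms, and their errors have been studied closely \cite{Amini,Boreale,Forets,Liu}. For periodic and quasi-periodic vector fields, Motee and Sun \cite{MS} replaced monomials by Fourier modes. Their Carleman-Fourier linearization is accurate uniformly in the initial state. It was extended to time-varying complex systems in \cite{CMS}.

An aim of \cite{MS} is to obtain linear models that are sparse and remain valid for a long time. The estimates of \cite{CMS,MS} for real systems leave both points open. They hold on a short time range, and the size of the finite section is not bounded by any polynomial in the number $L$ of fundamental frequencies and the reciprocal accuracy $1/\eps$. For classical Carleman linearization, later work extends the time range by switching charts \cite{Novikau} or by conformal maps \cite{Zhu}, and reduces the size by symmetry \cite{CSM}. In this paper we ask how many Fourier modes are needed on a given time range when the modes and the state matrix may be chosen freely.

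\smallskip

The answer is easiest to state for the illustrative scalar system
\begin{equation}\label{illustrative}
\dot x=\sum_{l=1}^L\Re\big(a_l(t)e^{i\xi_lx}\big),\qquad \sum_{l=1}^L|a_l(t)|\le1,\quad |\xi_l|\le1 .
\end{equation}
Every such system has a linear model with $O(L\ln(2L)\,\eps^{-\gamma})$ modes and error at most $\eps$ on $[0,T]$ for all initial states, as soon as $\gamma$ exceeds
\begin{equation}\label{law}
\gamma(T)=\begin{cases}2& \text{if } T\le\pi/2,\\[4pt]
\dfrac{\pi}{2\arctan e^{\pi/2-T}}&\text{if } T>\pi/2.\end{cases}
\end{equation}
No exponent below $\gamma(T)$ works for the whole class, whatever power of $L$ is allowed. Theorem \ref{main.thm} gives the exact exponent for every exponentially decaying bound on the Fourier coefficients, in all dimensions, and separately for time-invariant and time-varying fields. Thus models of polynomial size exist on every finite time range, and their cost changes character at a critical time.

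The explanation lies in the extended state $[x,-x]$ of \cite{MS}, which treats $e^{i\xi x}$ and $e^{-i\xi x}$ as independent variables. An average $Z$ of many modes and its conjugate behave, for the purpose of sparse approximation, like a pair $(z_1,z_2)$ in the bidisc with $z_2$ different from $\bar z_1$. The approximation rate fixes how far apart $z_1$ and $\bar z_2$ can be in the hyperbolic metric. With such pairs as controls, the complexified system blows up in finite time, and the given rate persists exactly until the earliest blow-up.

The appearance of a spectrum larger than the range of a function is the Wiener-Pitt phenomenon \cite{WP}; see Nikolski \cite{Nikolski} for its quantitative theory and Zafran \cite{Zafran} for its form in multiplier algebras. We also use real interpolation \cite{BL}, the sampling argument of Maurey and Barron \cite{Barron,Pisier}, and a variant of the symmetrization of Minsky and Papert \cite{MP}. The main new step is to carry a bound on this spectrum along a nonlinear flow without losing anything in the exponent. In the language of neural networks, \eqref{law} is the exact price of replacing a cosine network of continuous depth by a shallow one. The closest results we know in that setting \cite{Safran,Venturi} treat networks of fixed depth, with upper bounds that are polynomial in the dimension only for fixed accuracy.

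Section \ref{model.section} defines the linear models and Section \ref{main.section} states the main theorem. Section \ref{kuramoto.section} treats large Kuramoto networks. The proofs are in Sections \ref{proof.section} and \ref{proof2.section}.

\section{Carleman-Fourier linearization and its size}\label{model.section}

Let $\xi_1,\ldots,\xi_L\in\R^d$ be fundamental frequencies with $|\xi_l|\le1$, where $|\cdot|$ is the Euclidean norm on $\R^d$ and $\C^d$. For a multi-index $\beta\in\Z^L$ we write $|\beta|=\sum_l|\beta_l|$ and $\xi_\beta=\sum_l\beta_l\xi_l$. We consider
\begin{equation}\label{system}
\dot x=g(t,x)=\sum_{\beta\in\Z^L}g_\beta(t)e^{i\xi_\beta\cdot x},\qquad x(0)=x_0\in\R^d,
\end{equation}
with bounded measurable coefficients $g_{-\beta}=\overline{g_\beta}$ that satisfy
\begin{equation}\label{decay}
\sum_{|\beta|=k}|g_\beta(t)|\le D_k\quad\text{for all } k\ge1,\ t\ge0 .
\end{equation}
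The size of $g_0$ is not restricted. The nonzero sequence $(D_k)_{k\ge1}$ is fixed, and we assume that
\[
R:=\sup\Big\{v\in\R:\ \sum_{k\ge1}D_ke^{kv}<\infty\Big\}\in(0,\infty].
\]
Let $\mathcal G_\tv$ be the class of all such time-varying fields, with arbitrary $d$, $L$ and $\xi_l$. Let $\mathcal G_\ti$ be the subclass with time-invariant coefficients. After a rescaling of $x$, the systems of \cite{MS} belong to $\mathcal G_\ti$ with $D_k=D'r^k$, where $D'$ depends on $d$.

The Carleman-Fourier linearization of \cite{CMS,MS} is the block upper triangular system satisfied by the monomials in the $2L$ variables $e^{\pm i\xi_l\cdot x}$. Its finite section keeps the $\binom{2L+N}{N}-1$ monomials of degree between $1$ and $N$. On a short time range, $N$ of order $\ln(1/\eps)$ gives accuracy $\eps$. For large $L$ this amounts to $L^{\Theta(\ln(1/\eps))}$ states.

We allow any modes and any state matrix. A \emph{Fourier linear model with $n$ modes} is a finite-dimensional system
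\[
\dot{\mathbf w}=\mathbf A(t)\mathbf w,\qquad \mathbf w(0)=\mathbf E\,[e^{i\lambda_1\cdot x_0},\ldots,e^{i\lambda_n\cdot x_0}]^{\mathsf T},
\]
with output $\mathbf C\mathbf w(t)$, where $\lambda_j\in\R^d$ and the matrices do not depend on $x_0$. Finite sections are of this type. The output has the form
\begin{equation}\label{output}
\sum_{j=1}^nc_j(t)e^{i\lambda_j\cdot x_0}.
\end{equation}
Conversely, a sum \eqref{output} with absolutely continuous $c_j(t)\in\C^d$ is the primary block of the system of size $d+n$ with state matrix
\[
\mathbf A(t)=\begin{bmatrix}\mathbf 0&[\dot c_1(t),\ldots,\dot c_n(t)]\\ \mathbf 0&\mathbf 0\end{bmatrix}.
\]
We denote by $n(g,T,\eps)$ the least number of modes in a model whose output is within $\eps$ of the displacement $x(t)-x_0$ for all $x_0\in\R^d$ and $0\le t\le T$.

\section{Sparse Carleman-Fourier linearization and its exact exponent}\label{main.section}

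For $0<\alpha<1$ put $\kappa=\sin(\pi\alpha/2)$ and $\tau=\tan(\pi\alpha/4)$, and define the control set
\begin{equation}\label{S.def}
S_\alpha=\big\{(a,b):\ a,b\ge0,\ a+b\le1,\ 2a\le\kappa(1+a^2-b^2)\big\}.
\end{equation}
Its last constraint can be written as $\kappa a+\sqrt{1-\kappa^2+\kappa^2b^2}\le1$, so $S_\alpha$ is compact and convex. It contains $(0,0)$ and $(\tau,0)$, and its points with $a>0$ satisfy $a+b<1$. For a sequence $\mathbf s=(a_k,b_k)_{k\ge1}$ of points of $S_\alpha$, let
\[
H_{\mathbf s}(v)=\sum_{k\ge1}D_k(a_k\cosh kv+b_k\sinh kv).
\]
The least times in which $\dot v=H_{\mathbf s}(v)$ takes $v$ from $0$ to $R$, with a constant and with a varying control, are
\begin{equation}\label{T.def}
\mathcal T_\ti(\alpha)=\min_{\mathbf s}\int_0^R\frac{dv}{H_{\mathbf s}(v)}
\quad\text{and}\quad
\mathcal T_\tv(\alpha)=\int_0^R\frac{dv}{\max_{\mathbf s}H_{\mathbf s}(v)} .
\end{equation}
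The minimum exists by compactness and Fatou's lemma. From now on $*$ stands for either $\ti$ or $\tv$. We define
\begin{equation}\label{gamma.def}
\gamma_*(T)=\inf\{2/\alpha:\ 0<\alpha<1,\ \mathcal T_*(\alpha)>T\}.
\end{equation}

The function $\mathcal T_*$ is strictly decreasing. Indeed, an optimal control has some $D_ka_k>0$ when $v$ is near $0$, and a positive $a_k$ can be increased when $\alpha$ increases. Since $a\le\kappa$ on $S_\alpha$, we have $\mathcal T_*(\alpha)\to\infty$ as $\alpha\to0$. Finally, the constraint $a+b\le1$ and the control $(\tau,0)$ give $T_c\le\mathcal T_*(\alpha)\le T_c/\tau$, where
\[
T_c=\int_0^R\frac{dv}{\sum_{k\ge1}D_k\cosh kv}.
\]
Hence $\gamma_*(T)=2$ for $T\le T_c$, and $2<\gamma_*(T)<\infty$ for $T>T_c$.

\begin{theorem}\label{main.thm}
Let $T>0$, let $\mathcal G_*$ be one of the two classes of Section \ref{model.section}, and let $\gamma_*(T)$ be as in \eqref{gamma.def}.
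\begin{enumerate}
\item[(i)] If $\gamma>\gamma_*(T)$, there is a constant $C$, depending only on $(D_k)$, $T$ and $\gamma$, such that
\[
n(g,T,\eps)\le C\,L\ln(2L)\,\eps^{-\gamma}\quad\text{for all } g\in\mathcal G_*,\ 0<\eps<1.
\]
Moreover, for each probability measure $\nu$ of initial states there is a model with at most $C\eps^{-\gamma}$ modes whose error in $L^2(\nu)$ is at most $\eps$ for all $0\le t\le T$.
\item[(ii)] If $\gamma<\gamma_*(T)$, there are no constants $C$ and $c$ such that $n(g,T,\eps)\le CL^c\eps^{-\gamma}$ for all $0<\eps<1$ and all $g\in\mathcal G_*$ with $d=1$.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{proof.section}. For band-limited fields, such as \eqref{illustrative} and its analogue in $\R^d$, the control problems can be solved.

\begin{corollary}\label{main.cor}
Let $D_1=1$ and $D_k=0$ for $k\ge2$. Then $T_c=\pi/2$ and $\gamma_\tv$ is given by \eqref{law}. For $T>\pi/2$,
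\begin{equation}\label{law.ti}
\sin\frac{\pi}{\gamma_\ti(T)}=\min\Big\{\frac{2\omega}{(1-\omega^2)\sinh\omega T}:\ \omega\in[0,1)\cup i\Big[0,\frac{\pi}{2T}\Big]\Big\},
\end{equation}
where the value at $\omega=0$ is $2/T$. In particular, as $T\to\infty$,
\[
\gamma_\tv(T)\sim\frac\pi2e^{T-\pi/2}\quad\text{and}\quad\gamma_\ti(T)\sim\frac{\pi}{2T}e^{T-1}.
\]
\end{corollary}

\begin{remark}
As in \cite{MS}, the upper bound depends neither on the initial state nor on the drift $g_0$. It is an existence statement, and our proof gives no explicit value for $C$. The lower bound concerns estimates that are polynomial in $L$, and says nothing about one fixed field. It places no restriction on the frequencies or coefficients of the model. It also holds if the output is to approximate $e^{i\xi_1x(t)}$, as in \cite{MS}; see Remark \ref{primary.rem}.
\end{remark}

\begin{remark}
For $g\in\mathcal G_\ti$ the state matrix can be taken constant. The displacement is then holomorphic and bounded in a complex neighborhood of $[0,T]$, with neighborhood and bound depending only on $(D_k)$, $T$ and $|g_0|$. Interpolate a model of accuracy $\eps/\ln(2/\eps)$ at $O(\ln(2/\eps))$ Chebyshev nodes. The $c_j$ in \eqref{output} become polynomials and the error is $O(\eps)$. A chain of integrators realizes this output with $n+O(d\ln(2/\eps))$ states.
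\end{remark}

\section{Applications: Kuramoto model}\label{kuramoto.section}

Consider the Kuramoto model \cite{Kuramoto} on a weighted network,
\begin{equation}\label{kuramoto}
\dot\theta_p=\omega_p+\sum_{q=1}^dK_{pq}\sin(\theta_q-\theta_p),\qquad |\omega_p|+\sum_{q=1}^d|K_{pq}|\le K,\quad 1\le p\le d .
\end{equation}
Here each oscillator is normalized separately. The constants in \eqref{decay} can then grow with $d$, so Theorem \ref{main.thm} does not give an exponent independent of $d$. The next theorem does. Let $n_p(T,\eps)$ be the least number of modes in a model whose output is within $\eps$ of $\theta_p(t)-\theta_p(0)$ for all initial phases and $0\le t\le T$.

\begin{theorem}\label{kuramoto.thm}
Let $K,T>0$.
\begin{enumerate}
\item[(i)] Every network \eqref{kuramoto} satisfies $n_p(T,\eps)\le C\,d\ln(2d)\,\eps^{-\gamma}$ for all $p$ and $0<\eps<1$, where $\gamma=2e^{2KT}$ and $C$ depends only on $KT$. If the error is measured in mean square for a given distribution of initial phases, the factor $d\ln(2d)$ can be omitted.
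\item[(ii)] Let $KT\ge5$. If a bound $n_p(T,\eps)\le Cd^c\eps^{-\gamma}$ holds for all networks \eqref{kuramoto} with $\omega_p=0$ and $K_{pq}=K_{qp}\ge0$, then $\gamma\ge e^{2KT}/(20KT)$. If it holds just for the classical models $\omega_p=0$, $K_{pq}=K/d$, $d\ge1$, then $\gamma\ge e^{KT}/(10KT)$.
\end{enumerate}
\end{theorem}

Part (i) uses the conformal change of time of Poincar\'e and Sundman. Analytic continuation is used for related purposes in \cite{Wild,Zhu}. Part (ii) shows that, over all networks, no other method improves the resulting exponent by more than a factor $40KT$.

\section{Proof of Theorem \ref{main.thm}}\label{proof.section}

Write $x(t)=x_0+\int_0^tg_0+y(t)$ and $z_l=e^{i\xi_l\cdot x_0}$. The drift $\int_0^tg_0$ costs one constant mode. We replace $g_\beta(t)$ by $g_\beta(t)\exp(i\xi_\beta\cdot\int_0^tg_0)$, which preserves \eqref{decay}, and let $z$ range over the whole torus $\T^L$. Then $y(t)=y(t,z)$ solves
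\begin{equation}\label{y.eq}
\dot y=\sum_{\beta\ne0}g_\beta(t)z^\beta e^{i\xi_\beta\cdot y}=\sum_{\beta\ne0}g_\beta(t)u^\beta,\qquad y(0)=0,
\end{equation}
where $u_l=z_le^{i\xi_l\cdot y}$. For $g\in\mathcal G_\ti$ the new coefficients are pure exponentials in $t$. So in that case the length of the mean of $g_\beta$ over an interval depends only on the length of the interval.

\subsection{An intermediate algebra and its characters}

Let $\A$ be the Wiener algebra on $\T^L$, with norm $\|f\|_\A=\sum_\beta|\hat f(\beta)|$. For continuous $f$ let
\[
\|f\|_\alpha=\inf\Big\{\sum_j\|f_j\|_\infty^{1-\alpha}\|f_j\|_\A^\alpha:\ f=\sum_{j\ge1}f_j\text{ uniformly},\ f_j\in\A\Big\}.
\]
This is a real interpolation norm \cite{BL}. It is countably subadditive and submultiplicative, and
\[
\|f\|_\infty\le\|f\|_\alpha\le\|f\|_\infty^{1-\alpha}\|f\|_\A^\alpha .
\]
So the functions of finite norm form a unital commutative Banach algebra $\mathcal B_\alpha(\T^L)$. Conjugation and multiplication by $z^\beta$ are isometries of it.

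For $f\in\mathcal B_\alpha$ and $\eps>0$ there is $\tilde f\in\A$ with
\begin{equation}\label{split}
\|f-\tilde f\|_\infty\le2\eps\|f\|_\alpha,\qquad\|\tilde f\|_\A\le2\eps^{1-1/\alpha}\|f\|_\alpha .
\end{equation}
To see this, take a decomposition of cost at most $2\|f\|_\alpha$ and keep the terms with $\eps^{1/\alpha}\|f_j\|_\A\le\|f_j\|_\infty$.

To obtain constants independent of $L$, we work with all systems at once. Given an index set $\mathcal I$ and integers $L_\iota$, let $\mathfrak B$ be the Banach algebra of bounded families $f=(f_\iota)_{\iota\in\mathcal I}$ with $f_\iota\in\mathcal B_\alpha(\T^{L_\iota})$, under the norm $\sup_\iota\|f_\iota\|_\alpha$.

\begin{lemma}\label{character.lem}
Let $\chi$ be a character of $\mathfrak B$, and let $Z\in\mathfrak B$ satisfy $\|Z_\iota\|_\A\le1$ for all $\iota$. Put $z_1=\chi(Z)$ and $z_2=\chi(\bar Z)$. Then there is $(a,b)\in S_\alpha$ such that
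\begin{equation}\label{domination}
\tfrac12|z_1e^{-v}-\bar z_2e^{v}|\le a\cosh v+b\sinh|v|\quad\text{for all } v\in\R .
\end{equation}
\end{lemma}

\begin{proof}
Fix $0<r<1$. The points $w_1=rz_1$ and $w_2=r\bar z_2$ lie in the open unit disc $\D$. Choose an automorphism $M$ of $\D$ with $M(w_1)=i\sigma$ and $M(w_2)=-i\sigma$, where $0\le\sigma<1$. Define on the bidisc
\[
F(\zeta_1,\zeta_2)=\exp\Big(-i\log\frac{1+\zeta}{1-\zeta}\Big),\qquad \zeta=\frac{M(\zeta_1)+\overline{M(\bar\zeta_2)}}2 .
\]
This function is holomorphic and bounded by $e^{\pi/2}$, and it has modulus one where $\zeta_2=\bar\zeta_1$. Let $f=F(rZ,r\bar Z)$. Then $|f_\iota|=1$, and Cauchy's estimates for $F^n$ give $\|f_\iota^n\|_\A\le(1-r)^{-2}e^{n\pi/2}$. The spectral radius of $f$ in $\mathfrak B$ is therefore at most $e^{\pi\alpha/2}$. On the other hand,
\[
|\chi(f)|=|F(rz_1,rz_2)|=e^{2\arctan\sigma}.
\]
Hence $\sigma\le\tau$, and the pseudo-hyperbolic distance of $w_1$ and $w_2$ satisfies
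\begin{equation}\label{distance}
\frac{|w_1-w_2|}{|1-\bar w_1w_2|}=\frac{2\sigma}{1+\sigma^2}\le\kappa .
\end{equation}

We now compare $(w_1,w_2)$ with a real pair. Put $a=|w_1-w_2|/2$, $b_0=|w_1+w_2|/2$ and $A_j=1-|w_j|^2$. Then $A_1+A_2=2(1-a^2-b_0^2)$ and $|A_1-A_2|\le4ab_0$. Also
\begin{align}
|1-\bar w_1w_2|^2&=4a^2+A_1A_2,\label{id1}\\
|w_1e^{-v}-w_2e^v|^2&=4a^2+4\sinh^2v+A_1(1-e^{-2v})-A_2(e^{2v}-1).\label{id2}
\end{align}
The function $\phi(b)=(1-a^2-b^2)^2-4a^2b^2$ decreases strictly on $[0,1-a]$, from $(1-a^2)^2\ge A_1A_2$ to $0$. Choose $b$ in this interval with $\phi(b)=A_1A_2$. Since $\phi(b_0)\le A_1A_2$, we have $b\le b_0$.

The pair $(b-a,b+a)$ has the same $a$, and its numbers $A_1'=1-(b-a)^2$ and $A_2'=1-(b+a)^2$ satisfy
\[
A_1'A_2'=A_1A_2,\qquad A_1'+A_2'\ge A_1+A_2 .
\]
Thus $A_1'\ge\max(A_1,A_2)$ and $A_2'\le\min(A_1,A_2)$. By \eqref{id1} the two pairs have the same pseudo-hyperbolic distance, so \eqref{distance} gives $(a,b)\in S_\alpha$. By \eqref{id2} applied to both pairs,
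\[
|w_1e^{-v}-w_2e^v|\le2(a\cosh v+b\sinh v)\quad\text{for } v\ge0 .
\]
Exchanging $w_1$ and $w_2$ treats $v<0$. Now let $r\to1$ and use the compactness of $S_\alpha$.
\end{proof}

\subsection{Propagation along the flow}

\begin{proposition}\label{flow.prop}
If $T<\mathcal T_*(\alpha)$, there are $V<R$ and $C$ such that
\begin{equation}\label{flow.bound}
\|e^{i\lambda\cdot y(t)}\|_\alpha\le Ce^{V|\lambda|}
\end{equation}
for all $g\in\mathcal G_*$, $\lambda\in\R^d$ and $0\le t\le T$.
\end{proposition}

\begin{proof}
Let $\mathcal H$ consist of all the functions $H_{\mathbf s}$ in the time-invariant case, and of the single function $\max_{\mathbf s}H_{\mathbf s}$ in the time-varying case. There are $V_0<R$ and $\eta>0$ such that
\begin{equation}\label{V0}
\int_0^{V_0}\frac{dv}{H(v)+\eta}>T\quad\text{for all } H\in\mathcal H .
\end{equation}
For each $H$ this follows by monotone convergence. The choice is uniform because the integral is continuous in $\mathbf s$ on the compact product of copies of $S_\alpha$.

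Fix $V_0<V<V'<R$. Let $\mathrm P(t_1,V)$ be the statement that \eqref{flow.bound} holds for $0\le t\le t_1$, with some $C$ independent of $g$, $\lambda$ and $t$. The statement $\mathrm P(0,V)$ is trivial. We prove two implications, whose alternate use gives $\mathrm P(T,V)$ in finitely many steps.

\smallskip
\emph{Step 1: $\mathrm P(t_0,V)$ implies $\mathrm P(t_0+\Delta,V')$, where $\Delta=(V'-V)/\sum_kD_ke^{kV'}$.}

Use the algebra norm $\|f\|_{[V]}=\sum_\beta|\hat f(\beta)|e^{V|\beta|}$, also for $\C^d$-valued $f$. On the ball $\|y\|_{[V]}\le V'-V$, the right side of \eqref{y.eq} is Lipschitz and bounded by $\sum_kD_ke^{kV'}$. So the solution $X$ of this equation with $X(t_0)=0$ stays in the ball until time $t_0+\Delta$, and $\|e^{i\lambda\cdot X(t)}\|_{[V]}\le e^{(V'-V)|\lambda|}$. By uniqueness,
\[
y(t,z)=y(t_0,z)+X(t,u(t_0,z)).
\]
The hypothesis gives $\|u(t_0)^\beta\|_\alpha\le Ce^{V|\beta|}$, and hence $\|f\circ u(t_0)\|_\alpha\le C\|f\|_{[V]}$ for every $f$. Therefore $\|e^{i\lambda\cdot y(t)}\|_\alpha\le C^2e^{V'|\lambda|}$.

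\smallskip
\emph{Step 2: if $t_*\le T$, then $\mathrm P(t_*,V')$ implies $\mathrm P(t_*,V)$.}

In this step all times lie in $[0,t_*]$, and no constant depends on $g$. We have $\|u(t)^\beta\|_\alpha\le Ce^{V'|\beta|}$. The map $t\mapsto u(t)^\beta$ is continuous into $C^\infty(\T^L)$, so \eqref{y.eq} may be integrated in $\mathcal B_\alpha$. This gives
\begin{equation}\label{lip}
\begin{aligned}
\|\lambda\cdot(y(t)-y(t'))\|_\alpha&\le C|\lambda||t-t'|,\\
\|u(t)^\beta-u(t')^\beta\|_\alpha&\le C|\beta|e^{V'|\beta|}|t-t'|.
\end{aligned}
\end{equation}
By the Cauchy-Schwarz inequality it also gives
\[
\|\lambda\cdot y(t)\|_\alpha\le C(\lambda^{\mathsf T}\Sigma\lambda)^{1/2},\qquad
\Sigma=\int_0^{t_*}\sum_{\beta\ne0}e^{V'|\beta|}\frac{\Re(g_\beta g_\beta^*)}{|g_\beta|}\,dt,
\]
where vanishing coefficients are omitted. The matrix $\Sigma$ is positive semidefinite with trace at most $C$, so at most $C\delta^{-2}$ of its eigenvalues exceed $\delta^2$. Take a $\delta$-net of the unit ball in the span of the corresponding eigenvectors. We obtain vectors $\lambda_1,\ldots,\lambda_N$ of length at most one, with $N$ independent of $g$, such that
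\begin{equation}\label{net}
\min_{1\le\ell\le N}\sup_t\|(\lambda-\lambda_\ell)\cdot y(t)\|_\alpha\le C\delta\quad\text{whenever } |\lambda|\le1 .
\end{equation}

Let $\mathcal I$ be the set of pairs $\iota=(g,\lambda_0)$ with $g\in\mathcal G_*$ and $|\lambda_0|\le1$. For $0\le\ell\le N$, the functions $\lambda_\ell\cdot y(t)$ form an element $Y_\ell(t)$ of $\mathfrak B$. We claim that
\begin{equation}\label{claim}
|\Im\chi(Y_0(t))|\le V_0\quad\text{for every character $\chi$ and every } t\le t_* .
\end{equation}
Granting this, the spectral radius formula for $e^{iY_0(t)}$ gives $\|e^{isY_0(t)}\|\le C_te^{s(V_0+V)/2}$ for $s\ge0$. By \eqref{lip}, there is a finite set of times $t'$ such that every $Y_0(t)$ is within $(V-V_0)/2$ of one of the $Y_0(t')$. Hence $\|e^{isY_0(t)}\|\le Ce^{sV}$ for all $t$, which is $\mathrm P(t_*,V)$.

To prove \eqref{claim}, fix $\chi$ and $t>0$, a large integer $k_0$ and a small $\delta$. Divide $[0,t]$ by points $t_j=jh$ with $h\le\delta$, and let $m_{j\beta}$ be the mean of $g_\beta$ over $[t_j,t_{j+1}]$. For each $\iota$, assign to every $\beta$ with $1\le|\beta|\le k_0$ a type $\Gamma=(k,\ell',(c_{\ell j}))$, as follows.
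\begin{itemize}
\item The integer $k$ is $|\beta|$.
\item The index $\ell'$ attains the minimum in \eqref{net} for $\lambda=\xi_\beta/k$.
\item For all $\ell$ and $j$, the number $c_{\ell j}$ lies in a fixed finite $\delta$-net of $\overline\D$, and $\big|\lambda_\ell\cdot m_{j\beta}-c_{\ell j}|m_{j\beta}|\big|\le\delta|m_{j\beta}|$.
\end{itemize}
The set of possible types is finite and does not depend on $\iota$. Write
\[
\sum_{\beta\text{ of type }\Gamma}|m_{j\beta}|z^\beta=p_{j\Gamma}Z_{j\Gamma},\qquad p_{j\Gamma}=\sum_{\beta\text{ of type }\Gamma}|m_{j\beta}|,
\]
with $Z_{j\Gamma}=0$ if $p_{j\Gamma}=0$. Then $\|Z_{j\Gamma}\|_\A\le1$, and the $p_{j\Gamma}$ with given $j$ and $k$ sum to at most $D_k$. In the time-invariant case, $p_{j\Gamma}$ and $Z_{j\Gamma}$ do not depend on $j$, by the observation after \eqref{y.eq}.

Integrate \eqref{y.eq} over $[t_j,t_{j+1}]$ and take real parts. We obtain the identity in $\mathfrak B$
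\begin{equation}\label{euler}
\frac{Y_\ell(t_{j+1})-Y_\ell(t_j)}h=\sum_\Gamma\frac{p_{j\Gamma}}2\Big(c_{\ell j}Z_{j\Gamma}e^{ikY_{\ell'}(t_j)}+\bar c_{\ell j}\bar Z_{j\Gamma}e^{-ikY_{\ell'}(t_j)}\Big)+E_{\ell j}.
\end{equation}
The error comes from freezing $u^\beta$ at $t_j$, dropping the terms with $|\beta|>k_0$, and the two roundings. By \eqref{lip} and \eqref{net},
\[
\|E_{\ell j}\|\le C\delta+C\sum_{k>k_0}D_ke^{kV'}+C(e^{Ck_0\delta}-1).
\]
We choose first $k_0$ and then $\delta$ so that this is at most $\eta$.

Apply $\chi$ to \eqref{euler}, and put $v_j=\max_{0\le\ell\le N}|\Im\chi(Y_\ell(t_j))|$. The scalar families form the $C^*$-algebra $\ell^\infty(\mathcal I)$, on which $\chi$ is positive. So the numbers $\chi(p_{j\Gamma})$ are nonnegative, and for given $j$ and $k$ they sum to at most $D_k$. Write $\chi(Y_{\ell'}(t_j))=\mu+iv$, $z_1=\chi(Z_{j\Gamma})$ and $z_2=\chi(\bar Z_{j\Gamma})$. The image of the bracket in \eqref{euler} has imaginary part
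\[
\Im\big(c_{\ell j}e^{ik\mu}(z_1e^{-kv}-\bar z_2e^{kv})\big).
\]
By Lemma \ref{character.lem}, its modulus is at most $2(a\cosh kv_j+b\sinh kv_j)$, where $(a,b)\in S_\alpha$ depends only on $\chi$ and $Z_{j\Gamma}$. Since $S_\alpha$ is convex and contains the origin,
\[
v_{j+1}\le v_j+h\big(H_{\mathbf s_j}(v_j)+\eta\big),\qquad v_0=0,
\]
for some controls $\mathbf s_j$. In the time-invariant case they can be taken independent of $j$. So in both cases $H_{\mathbf s_j}\le H$ for a single $H\in\mathcal H$. As $H$ is nondecreasing, $v_j$ is at most the value at $t_j$ of the solution of $\dot v=H(v)+\eta$, $v(0)=0$. By \eqref{V0}, this solution stays below $V_0$ on $[0,T]$. This proves \eqref{claim}.
\end{proof}

\subsection{Proof of the upper bound}

We need the following form of Maurey's argument.

\begin{lemma}\label{sampling.lem}
Let $y:[0,T]\times\T^L\to\R^d$ be $C_0$-Lipschitz in $t$, and in $z$ for the maximum of the angular distances. Let $0<\eps<1$, $J=\lceil1/\eps\rceil$ and $t_j=jT/J$. Suppose that the functions $P_0,\ldots,P_J$ satisfy
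\[
\|P_j-y(t_j)\|_\infty\le C_0\eps,\qquad W:=\sum_\beta\max_j|\hat P_j(\beta)|<\infty .
\]
Then $y$ is uniformly within $C\eps$ of a sum $\sum_\beta c_\beta(t)z^\beta$ with piecewise linear coefficients and at most $C(1+W/\eps)^2L\ln(2L/\eps)$ terms. For the error in $L^2(\nu)$, where $\nu$ is a probability measure on $\T^L$, it suffices to take $C(1+W/\eps)^2\ln(2/\eps)$ terms. Here $C$ depends only on $C_0$ and $T$.
\end{lemma}

\begin{proof}
Take Fej\'er means of order $Q=\lceil(L/\eps)^2\rceil$ in each variable. They change $y(t_j)$ by at most $CLQ^{-1/2}\le C\eps$, are contractions in the uniform norm, and do not increase $W$. So we may assume that each $P_j$ has degree at most $Q$ in each variable.

Draw $n$ independent indices $\beta$ with probabilities $\pi_\beta=\max_j|\hat P_j(\beta)|/W$. Let $\tilde P_j$ be the average of the corresponding functions $\hat P_j(\beta)z^\beta/\pi_\beta$, each of which has mean $P_j$ and is bounded by $W$. For fixed $j$ and $z$ we have $\E|\tilde P_j(z)-P_j(z)|\le W/\sqrt n$. By the bounded differences inequality, the deviation exceeds $W/\sqrt n+\eps$ with probability at most $\exp(-n\eps^2/(2W^2))$. The same holds for the deviation in $L^2(\nu)$.

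By Bernstein's inequality, $\|\tilde P_j-P_j\|_\infty$ is at most twice the maximum over the uniform grid with $(7LQ)^L$ points. Take a union bound over $j$, and over this grid in the uniform case. Then interpolate linearly in $t$.
\end{proof}

Let $\gamma>\gamma_*(T)$. Choose $\alpha$ with $2/\alpha<\gamma$ and $\mathcal T_*(\alpha)>T$. By Gronwall's inequality, the solution $y$ of \eqref{y.eq} is Lipschitz as in Lemma \ref{sampling.lem}, with a constant depending only on $(D_k)$ and $T$. By Proposition \ref{flow.prop} and \eqref{split}, there are functions $f_{j\beta}$ with
\[
\|u(t_j)^\beta-f_{j\beta}\|_\infty\le Ce^{V|\beta|}\eps,\qquad\|f_{j\beta}\|_\A\le Ce^{V|\beta|}\eps^{1-1/\alpha}.
\]
Put
\[
P_j=\sum_{j'<j}\sum_{\beta\ne0}\Big(\int_{t_{j'}}^{t_{j'+1}}g_\beta(t)\,dt\Big)f_{j'\beta}.
\]
Since $V<R$, we get $\|P_j-y(t_j)\|_\infty\le C\eps$ and $W\le C\eps^{1-1/\alpha}$. Lemma \ref{sampling.lem} gives accuracy $C\eps$ with $C\eps^{-2/\alpha}L\ln(2L/\eps)$ modes, and with $C\eps^{-2/\alpha}\ln(2/\eps)$ modes in mean square. As $2/\alpha<\gamma$, part (i) follows.

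\subsection{Sparse approximation forces analytic continuation}

Let $G$ be the group $\T$, and let $M_1,\ldots,M_J$ be automorphisms of $\D$. We also allow $G=\{\pm1\}$, with $J=1$ and $M_1(s)=s$. For $w\in G^{Jm}$, let $Z=(Z_1,\ldots,Z_J)$ be the vector of the averages $Z_j=m^{-1}\sum_{l=1}^mw_{jl}$.

\begin{lemma}\label{lens.lem}
Let $\Psi(t,\cdot)$, $0\le t\le T$, be smooth functions on the convex hull of $G^J$, with each derivative bounded uniformly in $t$. Let $\gamma\ge2$ and $c\ge0$. Suppose that, for all $t$, $m$ and $0<\eps<1$, the function $\Psi(t,Z)$ is uniformly within $\eps$ of a combination of at most $Cm^c\eps^{-\gamma}$ characters of $G^{Jm}$. Then
\[
\psi(t,s)=\Psi(t,M_1(s),\ldots,M_J(s)),\qquad -1<s<1,
\]
extends holomorphically in $s$ to the lens
\[
\Lambda_\gamma=\Big\{s\in\D:\ \Big|\arg\frac{1+s}{1-s}\Big|<\frac\pi\gamma\Big\}.
\]
The extensions are bounded on compact subsets, uniformly in $t$.
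\end{lemma}

\begin{proof}
We omit $t$, on which no constant depends. Fix an integer $q\ge1$ and put $\gamma'=\gamma+c/q$. For $m\ge2$ let $\eps=m^{-q}$, and let $f_m$ be an approximant with $n\le C\eps^{-\gamma'}$ terms.

Let $P$ be the Taylor polynomial of $\Psi$ at $0$ of degree $2q-1$ in $Z$ and $\bar Z$. Then $\|P(Z)\|_\A\le C$. Under Haar measure $\E|Z|^{4q}\le Cm^{-2q}$, so $\|f_m-P(Z)\|_{L^2}\le C\eps$. The Cauchy-Schwarz inequality on the $n$ frequencies of $f_m$ now gives
\[
\|f_m\|_\A\le C+C\sqrt n\,\eps\le C\eps^{1-\gamma'/2}.
\]

For $-1<s<1$, let the $w_{jl}$ be independent and distributed by the Poisson kernel at $M_j(s)$. If $G=\{\pm1\}$, let them have mean $s$. For $G=\T$ and $k\ge0$, the expectations of $w_{jl}^k$ and $w_{jl}^{-k}$ are $M_j(s)^k$ and $M_j^*(s)^k$, where $M^*(s)=\overline{M(\bar s)}$. So in both cases $\phi_m(s)=\E_sf_m$ extends holomorphically to $\D$, with $|\phi_m|\le\|f_m\|_\A$.

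Expand $\Psi$ about the mean of $Z$. The central moments of $Z$ of orders $1,\ldots,2q-1$ are polynomials in $1/m$ of degree less than $2q$, with no constant term. The remainder has expectation $O(m^{-q})$. Hence, uniformly for $-1<s<1$,
\[
\phi_m(s)=Q_s(1/m)+O(\eps),
\]
where the polynomial $Q_s$ does not depend on $m$, has degree less than $2q$, and satisfies $Q_s(0)=\psi(s)$. Lagrange extrapolation gives weights $e_1,\ldots,e_{2q}$, depending only on $q$, with $\sum_ke_kQ_s(1/(km))=Q_s(0)$. Then $\Phi_m=\sum_ke_k\phi_{km}$ satisfies
\[
|\Phi_m-\psi|\le C\eps\ \text{ on }(-1,1),\qquad|\Phi_m|\le C\eps^{1-\gamma'/2}\ \text{ on }\D .
\]
The three lines theorem in the variable $\log\frac{1+s}{1-s}$ yields
\[
|\Phi_{2m}(s)-\Phi_m(s)|\le C\eps^{1-\frac{\gamma'}\pi|\arg\frac{1+s}{1-s}|}.
\]
So $\Phi_m$ converges locally uniformly in $\Lambda_{\gamma'}$ as $m$ runs through the powers of two, and its limit extends $\psi$. Let $q\to\infty$.
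\end{proof}

We use the lemma in the following way. Suppose that for real $s$ the function $\psi$ solves $\dot\psi=F(t,s,\psi)$, $\psi(0,s)=0$, where $F$ is piecewise constant in $t$ and holomorphic in $(s,\psi)\in\D\times\C$. The extension is continuous in $t$ by Vitali's theorem, and it satisfies the integral equation by the identity theorem. Therefore
\begin{equation}\label{noblowup}
\text{the solution exists on all of $[0,T]$ for every } s\in\Lambda_\gamma .
\end{equation}
For $0<\sigma<1$, the point $i\sigma$ lies in $\Lambda_\gamma$ exactly when $2\arctan\sigma<\pi/\gamma$.

\subsection{Proof of the lower bound}

Assume that $n(g,T,\eps)\le CL^c\eps^{-\gamma}$ for all scalar $g\in\mathcal G_*$, where we may take $c\ge0$. We show that $\gamma\ge\gamma_*(T)$.

Fix $k_0$ and a partition of $[0,T]$ into finitely many intervals $I$, with only one interval in the time-invariant case. Let $j=(k,I)$ run through the $J$ pairs with $k\le k_0$. Choose $L=Jm$ rationally independent numbers $\xi_{jl}\in(1-\delta,1)$, and set
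\[
g(t,x)=\sum_{k\le k_0}\frac{D_k}m\sum_{l=1}^m\cos(k\xi_{(k,I)l}\,x)\quad\text{for } t\in I.
\]
This field belongs to $\mathcal G_*$. Its displacement is a continuous function of the variables $w_{jl}=e^{ik\xi_{jl}x_0}$, which are dense in $\T^{Jm}$ as $x_0$ runs through $\R$. As $\delta\to0$, this function tends uniformly to $\Psi(t,Z)$, where
\begin{equation}\label{Psi.eq}
\dot\Psi=\sum_{k\le k_0}D_k\Re\big(Z_{(k,I)}e^{ik\Psi}\big)\quad\text{for } t\in I,\qquad\Psi(0,Z)=0 .
\end{equation}

Delete from an output \eqref{output} all frequencies outside the group generated by the numbers $k\xi_{jl}$. This does not increase the error, since it is the average over a compact subgroup of the Bohr compactification of $\R$ which leaves the displacement invariant. Taking $\delta$ small, we see that $\Psi(t,Z)$ is within $\eps$ of a combination of at most $Cm^c\eps^{-\gamma}$ characters of $\T^{Jm}$.

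\smallskip
\emph{We first show that $\gamma\ge2$.} Use one interval, and let $k=k_0$ be the first index with $D_k>0$. Restrict the $m$ variables belonging to $k$ to $\{\pm1\}$, and fix the others. Then $\Psi(T,Z)=\phi(Z_k)$, where
\[
\phi(s)=k^{-1}\arctan\sinh(kD_kTs).
\]
This function is not a polynomial, so $\phi^{(q)}(0)\ne0$ for arbitrarily large $q$. Fix such a $q$. The coefficient in $\phi(Z_k)$ of a product of $q$ distinct variables is the mean of a $q$th difference of $\phi$, and it equals $m^{-q}(\phi^{(q)}(0)+o(1))$ as $m\to\infty$. By Parseval's identity, an approximant with at most $\frac12\binom mq$ terms has error at least $c_qm^{-q/2}$, where $c_q>0$. Hence $m^q=O(m^{c+q\gamma/2})$, that is, $\gamma\ge2-2c/q$. Let $q\to\infty$.

\smallskip
\emph{Now suppose that $2\le\gamma<\gamma_*(T)$.} Choose $\alpha$ with $2/\gamma_*(T)<\alpha<2/\gamma$. Then $\mathcal T_*(\alpha)<T$, by strict monotonicity. We claim that there are $k_0$ and step functions $(a_k(t),b_k(t))\in S_\alpha$, constant in the time-invariant case, such that $a_k>0$, the last constraint in \eqref{S.def} is an equality, and the solution of
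\begin{equation}\label{blowup}
\dot v=\sum_{k\le k_0}D_k(a_k\cosh kv+b_k\sinh kv),\qquad v(0)=0,
\end{equation}
reaches infinity before time $T$.

To construct them, start from an optimal control in \eqref{T.def}. Replace each $(a_k,b_k)$ by $(1-\eta)(a_k,b_k)+\eta(\tau,0)$, with $\eta$ so small that the integral stays below $T$. Now $H_{\mathbf s}(v)\ge\eta\tau\sum_kD_k\cosh kv$, which is infinite for $v>R$. By dominated convergence we can truncate the sum at some $k_0$ and keep the integral over $[0,\infty)$ below $T$. In the time-varying case, approximate the control by a step function of $v$ that is constant for large $v$; along the solution it is a step function of $t$. Finally, increase each $a_k$ until the constraint is an equality. This proves the claim.

Let the intervals $I$ be those on which the controls are constant. For $j=(k,I)$, the points $i(a_k-b_k)$ and $-i(a_k+b_k)$ of $\D$ have pseudo-hyperbolic distance $\kappa$, as do the points $\pm i\tau$. So there is an automorphism $M_j$ with
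\[
M_j(i\tau)=i(a_k-b_k),\qquad M_j^*(i\tau)=i(a_k+b_k).
\]
By \eqref{Psi.eq}, the function $\psi$ of Lemma \ref{lens.lem} solves
\[
\dot\psi=\sum_{k\le k_0}\frac{D_k}2\big(M_{(k,I)}(s)e^{ik\psi}+M^*_{(k,I)}(s)e^{-ik\psi}\big)\quad\text{for } t\in I.
\]
At $s=i\tau$ the solution is $iv$, with $v$ as in \eqref{blowup}, and it blows up before $T$. But $2\arctan\tau=\pi\alpha/2<\pi/\gamma$, so $i\tau\in\Lambda_\gamma$. This contradicts \eqref{noblowup} and completes the proof of Theorem \ref{main.thm}. \qed

\begin{remark}\label{primary.rem}
Suppose that the output approximates $e^{i\xi_1x(t)}$ instead of the displacement. Multiplying it by $e^{-i\xi_1x_0}$, and conjugating, we obtain sparse approximations of $e^{\pm i\Psi}$. The function $e^{i\phi}$ is not a polynomial, so $\gamma\ge2$ as before. By Lemma \ref{lens.lem}, both $e^{\pm i\psi}$ extend to $\Lambda_\gamma$, and their product is one. So $\psi$ extends as a logarithm. Its imaginary part, and hence $\psi$ itself, is locally bounded uniformly in $t$. The same contradiction follows.
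\end{remark}

\section{Proofs of Corollary \ref{main.cor} and Theorem \ref{kuramoto.thm}}\label{proof2.section}

\begin{proof}[Proof of Corollary \ref{main.cor}]
We have $T_c=\int_0^\infty dv/\cosh v=\pi/2$. Put $\rho=\pi\alpha/2$, and define $v_0$ by $\sinh v_0=\tan\rho$, so that $\tanh(v_0/2)=\tau$. On the curved boundary of $S_\alpha$ we have $\kappa a=1-\sqrt{\cos^2\rho+\kappa^2b^2}$. Along it, $a\cosh v+b\sinh v$ is concave in $b\in[0,1]$ and stationary where $\kappa b=\cos\rho\sinh v$. Its maximum is therefore $(\cosh v-\cos\rho)/\sin\rho$ for $v\le v_0$, and $\sinh v$ for $v\ge v_0$. Hence
\[
\mathcal T_\tv(\alpha)=\Big[2\arctan\frac{\tanh(v/2)}\tau\Big]_0^{v_0}+\Big[\ln\tanh\frac v2\Big]_{v_0}^\infty=\frac\pi2+\ln\frac1\tau .
\]
Solving $\mathcal T_\tv(\alpha)=T$ gives \eqref{law}.

For a constant control put $\omega^2=b^2-a^2$. Direct integration shows that the blow-up time equals $T$ exactly when
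\[
a=\frac{\omega}{\sinh\omega T},\qquad b=\omega\coth\omega T,
\]
with $\omega\ge0$ or $\omega\in i[0,\pi/(2T)]$. The last constraint in \eqref{S.def} reads $2a\le\kappa(1-\omega^2)$. For $T>\pi/2$ it implies $a+b<1$, because then $(1-a-b)(1-a+b)>0$ and $(a+b)(a-b)=-\omega^2<1$. So the least $\kappa$ that allows blow-up at time $T$ is the right side of \eqref{law.ti}. The asymptotic formula for $\gamma_\ti$ follows from
\[
\max_\omega\frac{(1-\omega^2)\sinh\omega T}{2\omega}\sim\frac{e^T}2\max_{\delta>0}\delta e^{-\delta T}=\frac{e^{T-1}}{2T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{kuramoto.thm}]
(i) Rescale time so that $2K=1$. Regard $y_p(t)=\theta_p(t)-\theta_p(0)$ as a function of $z=(e^{i\theta_q(0)})_q\in\T^d$. It is Lipschitz as in Lemma \ref{sampling.lem}, with a constant depending only on $T$.

We continue $y_p$ to complex time in two norms. Along a vertical line $t_0+i\sigma$, the quantity $v=2\max_p|\Im\theta_p|$ grows at rate at most $\cosh v$, so $\cosh v\le1/\cos\sigma$. Thus $y_p$ is holomorphic in the strip $|\Im t|<\pi/2$, with $|\dot y_p|\le1/(2\cos\Im t)$. Along a ray from the origin, $v=2\max_p\|y_p\|_\A$ grows at rate at most $e^v$. Thus $y_p$ is holomorphic in $|t|<1$ with values in $\A$, and $\|y_p\|_\A\le-\frac12\ln(1-|t|)$.

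The variable $\zeta=\tanh(t/2)$ maps the strip onto $\D$, and $|\zeta|\le1/3$ implies $|t|\le\ln2$. By Cauchy's estimates, $y_p=\sum_{k\ge1}f_k\zeta^k$ with
\[
\|f_k\|_\A\le3^k,\qquad\|f_k\|_\infty\le C_rr^{-k}\quad\text{for every } r<1 .
\]
Let $\zeta_T=\tanh(T/2)$. Since $\ln(1/\zeta_T)>2e^{-T}$, we may take $r=\zeta_T\exp(2e^{-T})$. Truncating the series at $N=\lceil\frac12e^T\ln(1/\eps)\rceil$ then gives error at most $C\eps$ on $[0,T]$.

Let $P_j$ be the truncated series at time $t_j$. Then $W\le\sum_{k=1}^N(3\zeta_T)^k$. As $\zeta_T^N\le\eps$, we have $W/\eps\le N\max(\eps^{-1},3^N)$, and so
\[
(W/\eps)^2\le9N^2\eps^{-\max(2,\,e^T\ln3)}.
\]
This exponent is less than $2e^T$, and Lemma \ref{sampling.lem} gives (i).

\smallskip
(ii) Let $1/\eta\ge5$ be an odd integer. We use two networks, each containing $m$ oscillators that start at $0$ or $\pi$. Let $w_l=\pm1$ be the cosines of these phases, and let $Z$ be their average.
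\begin{itemize}
\item The first is the classical model with $d=m/\eta$. Half of the other oscillators start at $\pi/2$ and half at $-\pi/2$. Put $\mu=1$.
\item The second has just two other oscillators, which start at $\pm\pi/2$. They are joined to each other with weight $(1-\eta)K$, and to each of the $m$ oscillators with weight $\eta K/m$. Put $\mu=2$.
\end{itemize}
By the symmetry $\theta\mapsto-\theta$, the $m$ oscillators do not move. The others are at $\pm(\pi/2-\Psi)$, where
\[
\dot\Psi=K\cos\Psi\,\big(\eta Z+\mu(1-\eta)\sin\Psi\big),\qquad\Psi(0)=0 .
\]
Delete the noninteger frequencies from a model, as in Section \ref{proof.section}, and restrict it to these initial phases. We find that Lemma \ref{lens.lem} applies with $G=\{\pm1\}$ and the exponent $\bar\gamma=\max(\gamma,2)$.

At $Z=i\sigma$, $0<\sigma<1$, the solution is $\Psi=iv$, and $U=\sinh v$ satisfies
\[
\dot U=K(1+U^2)\big(\eta\sigma+\mu(1-\eta)U\big).
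\]
Splitting the integral at $U=1$, we see that its blow-up time $t_b$ obeys
\[
\mu K(1-\eta)\,t_b\le\int_0^\infty\frac{dU}{(1+U^2)(U+\eta\sigma/2)}\le\ln\Big(1+\frac2{\eta\sigma}\Big)+\frac{\ln2}2<\ln\frac4{\eta\sigma}.
\]
Put $X=\mu KT\ge5$. Choose the odd integer $1/\eta$ in $[X,X+2]$, and let $\sigma=4(X+2)e^{1-X}<1$. Then $\ln(4/(\eta\sigma))\le X-1\le X(1-\eta)$, so $t_b<T$. By \eqref{noblowup}, the point $i\sigma$ is not in $\Lambda_{\bar\gamma}$. Therefore
\[
\bar\gamma\ge\frac{\pi}{2\arctan\sigma}\ge\frac{\pi e^{X-1}}{8(X+2)}\ge\frac{e^X}{10X}>2 .
\]
Hence $\gamma=\bar\gamma$, and both assertions follow.
\end{proof}

\section{Conclusions and Discussions}

For quasi-periodic fields that satisfy \eqref{decay}, Fourier linear models of nearly linear size in the number of fundamental frequencies exist on every finite time range. We found the exact worst-case exponent of their size in the accuracy. It is the Monte Carlo exponent $2$ until the critical time $T_c$, and is then determined by a minimal blow-up time. For band-limited fields and for Kuramoto networks it grows exponentially with the time range, and no choice of modes or state matrix avoids this growth.

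Three questions remain. The upper bound in Theorem \ref{main.thm} rests on the spectral radius formula, and we have not given an efficient algorithm that attains it. For Kuramoto networks the net \eqref{net} is not available, and the exact exponent is unknown. Finally, our lower bounds assume a linear output. They do not cover a nonlinear readout, such as the argument of an output whose modulus is allowed to be inaccurate.

\end{document}
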